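\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Id}{Id}
\newtheorem*{hyp}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\title{Blind Kriging without smoothness on vertex-transitive graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study kriging from a single realization of a centered Gaussian process with covariance $f(A)$, where $A$ is the adjacency operator of an infinite connected vertex-transitive graph of finite degree. The spectral density $f$ is only assumed to be measurable and to lie between two known positive constants. The risk is the excess mean squared error over kriging with the true covariance, averaged over the position of the missing vertex. When the observed set is the range of a lazy random walk, or runs through a F{\o}lner sequence of connected sets, we prove that the minimax risk tends to zero if and only if the graph does not have linear growth. On cubes of side $N$ in $\Z^d$, the minimax risk is of exact order $N^{1-d}$. For $d\geq 2$, a polynomial rate also holds without averaging, for every blind set of bounded size in the cube.
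\end{abstract}

\maketitle

\section*{Introduction}

Many data sets are attached to the vertices of a network, and their correlations reflect its geometry. A natural model is a Gaussian process whose covariance is a function $f(A)$ of the adjacency operator. It was studied by Espinasse, Gamboa and Loubes \cite{EGL} as an extension of stationary time series, with $f$ in the role of the spectral density. The same covariances are used to define stationarity in graph signal processing \cite{MSLR,PV}, and they occur among factors of i.i.d.\ processes \cite{BV}.
\vskip .1in

When $f$ is known, a missing value is best predicted by kriging \cite{Stein}. In the \emph{blind} problem, $f$ is unknown and one realization has to serve for both estimation and prediction. Espinasse and Loubes \cite{EL} posed this problem on graphs. They take $f$ analytic and bounded away from zero and infinity, and they assume that an estimator of $f$ converging in uniform norm is given. On a square of side $N$ in $\Z^2$ they obtain a root mean squared error $O(N^{-1/2})$, and they leave lower bounds open. Other guarantees for prediction with an estimated covariance also rest on regularity: a parametric model in the examples of \cite{PY}, decay of correlations or of autoregressive coefficients in \cite{EGLts,IW}, approximation by Markov fields in \cite{Verzelen}, a regular isotropic covariance in \cite{SCC}.

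We ask whether regularity is needed at all. We keep only the bounds $m\leq f\leq M$, and we compare a blind predictor with the kriging predictor that knows $f$ and uses the same observations. Let $\Risk(V)$ be the minimax excess risk when one vertex, chosen uniformly in a finite set $V$, is missing. On a vertex-transitive graph the answer depends only on the growth of the graph.
\begin{itemize}
\item If the growth is linear, as for time series, then $\Risk(V)$ is bounded away from zero over all large connected sets $V$.
\item On every other infinite connected vertex-transitive graph of finite degree, $\Risk(V)$ tends to zero along every F{\o}lner sequence, and in probability along the range of a lazy random walk.
\item On a cube of side $N$ in $\Z^d$, $\Risk(V)$ is of order $N^{1-d}$. For $d\geq2$ the error is also polynomially small for each blind set of bounded size, wherever it lies in the cube.
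\end{itemize}
In particular, the rate $N^{-1/2}$ found in \cite{EL} for analytic densities on $\Z^2$ is the exact order of $\Risk(V)^{1/2}$ when $f$ is merely measurable. As far as we know, no earlier result gives a vanishing excess risk uniformly over such a class.
\vskip .1in

The reason is easy to see on a lattice. A cube of side $N$ resolves about $N$ bands of the spectrum of $A$, and finer details of $f$ hardly affect kriging inside the cube. Each band is observed about $N^{d-1}$ times, which is enough exactly when $d\geq2$. A general graph has no Fourier analysis, and its spectral measure may be singular or pure point. There we bound the risk by the mean square correlation of the Gaussian waves of the graph, objects studied in \cite{HV}. We then show that persistent correlations force linear growth. This step uses a theorem of Kaniuth \cite{Kaniuth} on group von Neumann algebras.

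The redundancy of the entries of $f(A)$ was used in \cite{CL} for another purpose, the subsampling of a finite graph. Our predictor is an exponentially weighted aggregate, as in \cite{LB}, over a net analysed by the local entropy method of \cite{LeCam}. The double use of the sample is controlled by the Brascamp--Lieb inequality \cite{BL}. The lower bounds adapt the van Trees inequality \cite{GL} to a target that depends on the data.
\vskip .1in

Section~\ref{s:notations} sets up the model and the risk. Section~\ref{s:general} builds the predictor on an arbitrary graph. Section~\ref{s:transitive} treats vertex-transitive graphs, and Section~\ref{s:lattice} treats lattices. The lemmas are proved in the Appendix.

\section{Notations and preliminary definitions}\label{s:notations}

\subsection{Gaussian processes indexed by a graph}

Let $G$ be an infinite connected graph of bounded degree, identified with its vertex set. Let $A$ be its adjacency operator divided by the maximal degree. It is self-adjoint on $l^2(G)$, with spectrum in $[-1,1]$. For a bounded Borel function $h$ and a finite set $V\subset G$, we write
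$$h(A)_{ij}=\int h\dd\mu_{ij},\qquad \K_V(h)=\big(h(A)_{ij}\big)_{i,j\in V},\qquad n=\sharp V .$$
We consider a centered Gaussian process on $G$ with covariance $f(A)$. Two known constants $0<m<M$ are fixed throughout.

\begin{hyp}
The spectral density $f$ belongs to the class $\F$ of all Borel functions from $[-1,1]$ to $[m,M]$.
\end{hyp}

The graph is \emph{transitive} if its automorphism group $\Gamma$ acts transitively on the vertices. The measures $\mu_{ii}$ are then all equal to one probability measure $\mu$. A transitive graph is \emph{one-dimensional} if some automorphism has only finitely many orbits. This is equivalent to linear growth of the volume of balls, and to having two ends \cite{IS,JW}. Our proofs use only the first formulation.

Let $\partial V$ be the set of vertices of $V$ with a neighbor outside $V$. Finite sets $V_N$ form a \emph{F{\o}lner sequence} if $\sharp\partial V_N/\sharp V_N\to0$. The \emph{lazy random walk} on a transitive graph has transition matrix $(\Id+A)/2$.

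We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$ is the Hilbert--Schmidt norm, $\|\cdot\|_{op}$ is the operator norm, and $\preceq$ is the positive semidefinite order. Positive constants $c,C$ may change from line to line. They never depend on $V$ or on $f$.

\subsection{The blind prediction problem}

Let $X\in\R^V$ be the restriction of the process to $V$. Put $\Sigma=\K_V(f)$ and $Q=\Sigma^{-1}$, so that $m\Id\preceq\Sigma\preceq M\Id$. The values on a blind set $B\subset V$ are missing. If $f$ were known, we would use the kriging predictor
\begin{equation}\label{e:krig}
\bar X_B=\E_f[X_B\mid X_{V\setminus B}]=W_B(\Sigma)X,\qquad W_B(\Sigma)=P_B-(Q_{BB})^{-1}Q_{BV},
\end{equation}
where $P_Bx=x_B$. A \emph{blind predictor} $\hat X_B$ is a measurable function of $X_{V\setminus B}$ that does not depend on $f$. For $B=\{i\}$ we have
$$\E_f(\hat X_i-X_i)^2=\E_f(\bar X_i-X_i)^2+\E_f(\hat X_i-\bar X_i)^2 .$$
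The first term on the right lies in $[m,M]$, and the second is the cost of not knowing $f$. We therefore define
$$\Risk(V)=\inf_{(\hat X_i)_{i\in V}}\ \sup_{f\in\F}\ \frac1n\sum_{i\in V}\E_f(\hat X_i-\bar X_i)^2 ,$$
where each $\hat X_i$ is a blind predictor for the blind set $\{i\}$.

The risk of \cite{EL} contains a further term, the distance from $\bar X_B$ to the kriging predictor based on all of $G\setminus B$. That term is present even when $f$ is known, and we do not include it. For fixed $f$ and $B$ it tends to zero as $V$ increases to $G$, by martingale convergence.

The value of $\Risk(V)$ is unchanged if $f$ is restricted to the polynomials in $\F$. Indeed, their matrices $\K_V(f)$ are dense among those of $\F$, and the risk of a given predictor is lower semicontinuous in $\Sigma$ by Fatou's lemma. So our lower bounds do not rely on pathological densities.

\section{Prediction on an arbitrary graph}\label{s:general}

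Only the set of matrices $\mathcal S_V=\{\K_V(f):f\in\F\}$ matters. For an integer $k\geq1$ and $\delta\geq0$, we call $(k,\delta)$ \emph{admissible} if there is a linear space of matrices of dimension at most $k$ that lies within Hilbert--Schmidt distance $\delta$ of every element of $\mathcal S_V$.

Given an admissible pair, put
$$\varepsilon^2=k+\delta^2,\qquad \beta=\frac1{32M^2}.$$
Let $\mathcal N$ be a maximal subset of $\mathcal S_V$ whose elements are at mutual distances at least $3\varepsilon$. It is finite. For $x\in\R^V$, define a probability on $\mathcal N$ by
$$\rho(\Lambda\mid x)\ \propto\ \exp\Big(\beta\, x^T\Lambda x-\frac\beta2\|\Lambda\|^2\Big).$$
Let $x^B$ be the vector $x$ with its coordinates in $B$ replaced by $0$. The procedure has two steps.
\begin{itemize}
\item Estimation step: compute the weights $\rho(\Lambda\mid X^B)$.
\item Prediction step: set
\begin{equation}\label{e:pred}
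\hat X_B=\sum_{\Lambda\in\mathcal N}\rho(\Lambda\mid X^B)\,W_B(\Lambda)X .
\end{equation}
\end{itemize}
The columns of $W_B(\Lambda)$ indexed by $B$ vanish, so this is a blind predictor. Both steps use all the available observations. We make no claim about the computational cost.

\begin{thm}\label{t:general}
Let $G$ have bounded degree, let $V\subset G$ be finite, and let $(k,\delta)$ be admissible. The predictor \eqref{e:pred} satisfies
$$\sup_{f\in\F}\frac1n\sum_{i\in V}\E_f(\hat X_i-\bar X_i)^2\leq C\,\frac{k+\delta^2}{n},$$
where $C$ depends only on $m$ and $M$.
\end{thm}

For instance, on a regular tree of degree at least $3$, the entry $f(A)_{ij}$ depends only on the distance from $i$ to $j$. So $(1+\diam V,0)$ is admissible, and a ball with $n\geq2$ vertices satisfies $\Risk(V)\leq C\log n/n$.

\begin{proof}
Let $\hat\Sigma$ be a random element of $\mathcal N$ whose conditional law given the complete vector $X$ is $\rho(\cdot\mid X)$. It is used only in the analysis. The first lemma bounds the prediction error by an estimation error, and the second bounds the estimation error.

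\begin{lem}\label{l:reuse}
For $p\geq1$ there is $C=C(m,M,p,\sharp B)$ such that
$$\E_f|\hat X_B-\bar X_B|^p\leq C\sum_{i\in B}\E_f\big|(\hat\Sigma-\Sigma)Qe_i\big|^p ,$$
where $(e_i)$ is the canonical basis of $\R^V$.
\end{lem}

\begin{lem}\label{l:estim}
For $p\geq1$ there is $C=C(M,p)$ such that $\E_f\|\hat\Sigma-\Sigma\|^p\leq C\varepsilon^p$.
\end{lem}

Apply Lemma~\ref{l:reuse} with $p=2$ and $B=\{i\}$, and sum over $i$. The total is at most $C\,\E_f\|(\hat\Sigma-\Sigma)Q\|^2$. By Lemma~\ref{l:estim} this is at most $C\varepsilon^2$.
\end{proof}

\section{The transitive case}\label{s:transitive}

We now state the main result.

\begin{thm}\label{t:main}
Let $G$ be an infinite connected transitive graph of finite degree.
\begin{enumerate}
\item Assume that $G$ is not one-dimensional. Then $\Risk(V_N)\to0$ for every F{\o}lner sequence $(V_N)$. Moreover, $\Risk(V_N)\to0$ in probability if $V_N$ is the set of vertices visited by a lazy random walk up to time $N$.
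\item Assume that $G$ is one-dimensional. Then there are $c>0$ and $n_0$, depending on $G,m,M$, such that $\Risk(V)\geq c$ for every finite connected set $V$ with $\sharp V\geq n_0$.
\end{enumerate}
\end{thm}

The range of a random walk is connected and its size tends to infinity. For this design, taken independent of the process, the theorem gives a necessary and sufficient condition on all transitive graphs. It does the same for F{\o}lner sequences of connected sets on the graphs that have them, namely the amenable ones. The theorem concerns the average over the missing vertex. It gives no rate, and it does not cover balls in an arbitrary transitive graph.
\vskip .1in

We first describe the waves of $G$. Since $|\mu_{ij}|\leq\mu$, we can define
$$\phi_\lambda(i,j)=\frac{\mathrm d\mu_{ij}}{\mathrm d\mu}(\lambda),$$
using the same version for all pairs in one orbit of $\Gamma$. For $\mu$-almost every $\lambda$, this is a $\Gamma$-invariant positive semidefinite kernel with unit diagonal. It is the covariance of a Gaussian wave, that is, of an invariant Gaussian solution of $Au=\lambda u$. The mean square correlation of the waves over $V$ is
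$$\Psi(V)=\frac1{n^2}\sum_{i,j\in V}\psi(i,j),\qquad \psi(i,j)=\int\phi_\lambda(i,j)^2\dd\mu(\lambda).$$

Let $H_\lambda$ be the complex Hilbert space generated by vectors $\xi_\lambda(i)$, $i\in G$, with Gram matrix $\phi_\lambda$. It carries the unitary representation $\pi_\lambda(g)\xi_\lambda(i)=\xi_\lambda(gi)$ of $\Gamma$. The map $h(A)e_i\mapsto(h(\lambda)\xi_\lambda(i))_\lambda$ extends to a unitary identification
\begin{equation}\label{e:direct}
l^2(G)=\int^\oplus H_\lambda\dd\mu(\lambda).
\end{equation}
Under it, $A$ acts by multiplication by $\lambda$ and $\Gamma$ acts through the $\pi_\lambda$. We refer to \cite{Dixmier} for direct integrals. Finally, let
$$\mathcal H=\int^\oplus \operatorname{HS}(H_\lambda)\dd\mu(\lambda)$$
be the space of square integrable fields of Hilbert--Schmidt operators, on which $\Gamma$ acts by conjugation. The fields $\eta_i=(\xi_\lambda(i)\xi_\lambda(i)^*)_\lambda$ are unit vectors of $\mathcal H$, and
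\begin{equation}\label{e:eta}
g\eta_i=\eta_{gi},\qquad\langle\eta_i,\eta_j\rangle=\psi(i,j),\qquad \Psi(V)^{1/2}=\Big\|\frac1n\sum_{i\in V}\eta_i\Big\|_{\mathcal H}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}]
In the five lemmas below, $G$ is transitive. The first assertion follows by combining the first three.

\begin{lem}\label{l:waves}
For every finite $V$, we have $\Risk(V)\leq C\,\Psi(V)^{1/2}$ with $C=C(m,M)$.
\end{lem}

\begin{lem}\label{l:rigid}
If $\mathcal H$ contains a nonzero $\Gamma$-invariant vector, then $G$ is one-dimensional.
\end{lem}

\begin{lem}\label{l:ergodic}
If $\mathcal H$ contains no nonzero $\Gamma$-invariant vector, then $\Psi(V_N)\to0$ along every F{\o}lner sequence, and in probability along the range of a lazy random walk.
\end{lem}

The second assertion follows from a general lower bound and from the band structure of one-dimensional graphs.

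\begin{lem}\label{l:lower}
Let $I_1,\dots,I_J$ be disjoint Borel subsets of $[-1,1]$, and let $\tau\geq1$ satisfy $n\mu(I_j)\leq\tau$ for all $j$. Put
$$s=\frac1\tau\sum_{j=1}^J\|\K_V(\ind_{I_j})\|^2 .$$
If $s\geq2$, then $\Risk(V)\geq cs/n$ with $c=c(m,M)$.
\end{lem}

\begin{lem}\label{l:strip}
Let $G$ be one-dimensional. There are constants $c>0$ and $\tau\geq1$ such that, for every large enough finite connected set $V$, one can find disjoint intervals $I_j$ with $n\mu(I_j)\leq\tau$ and $\sum_j\|\K_V(\ind_{I_j})\|^2\geq cn$.
\end{lem}

With these intervals $s\geq cn/\tau$, so Lemma~\ref{l:lower} applies for large $n$ and bounds $\Risk(V)$ below by a constant.
\end{proof}

We note two further consequences of the lemmas. First, if $\dim H_\lambda$ is bounded on a set of positive measure, the identity operators over this set form an invariant vector of $\mathcal H$. By Lemma~\ref{l:rigid}, the operator $A$ therefore has uniform infinite multiplicity on every transitive graph that is not one-dimensional. Examples of graphs with a known multiplicity function are reviewed in \cite{dlH}.

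Second, let $G$ be a Cayley graph, and restrict the $\pi_\lambda$ to the underlying group. By \eqref{e:direct}, almost every $\pi_\lambda$ is weakly contained in the regular representation. The same then holds for $\pi_\lambda\otimes\bar\pi_\lambda$, by Fell's absorption principle \cite[Appendices E and F]{BHV}. So \eqref{e:eta} shows that $n\Psi(V)^{1/2}$ is at most the norm of convolution by $\ind_V$ on $l^2(G)$. In a hyperbolic group, this norm is at most $C(1+N)^\kappa\sqrt n$ for the ball of radius $N$, with $C$ and $\kappa$ depending only on $G$ \cite{dlHRD}. Hence large balls of a non-elementary hyperbolic group satisfy
$$\Risk(V)\leq C(\log n)^\kappa n^{-1/2}.$$

\section{The lattice case}\label{s:lattice}

Let $G=\Z^d$, and let $V_N$ be a cube with $N$ vertices on each side. The operator $A$ is the Fourier multiplier with symbol $a(\omega)=d^{-1}\sum_l\cos\omega_l$. The torus $\T^d$ carries its normalized Haar measure.

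\begin{thm}\label{t:lattice}
\leavevmode
\begin{enumerate}
\item For $d\geq1$ there are $c,C>0$, depending on $d,m,M$, such that for all large $N$,
$$cN^{1-d}\leq\Risk(V_N)\leq CN^{1-d}.$$
\item For $d\geq2$ there is $\alpha=\alpha(d,m,M)>0$ such that the predictor \eqref{e:pred}, with $k=d^2N$ and $\delta=0$, satisfies for all $b,p\geq1$
$$\sup_{f\in\F}\ \max_{B\subset V_N,\ \sharp B\leq b}\ \E_f|\hat X_B-\bar X_B|^p\leq C(d,m,M,b,p)\,N^{-\alpha p}.$$
Moreover, for every $f\in\F$ and every $b$, almost surely,
$$\max_{B\subset V_N,\ \sharp B\leq b}|\hat X_B-\bar X_B|=O(N^{-\alpha/2}).$$
\end{enumerate}
\end{thm}

The second assertion covers a fixed finite blind set, as in \cite{EL}. It also covers blind sets on the boundary or at a corner of the cube. The exponent $\alpha$ given by the proof is small, and we do not claim that it is optimal.

\begin{proof}
The upper bound in (1) follows from Theorem~\ref{t:general} and the next lemma, since $1+\diam V_N\leq dN$.

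\begin{lem}\label{l:dim}
For every finite $V\subset\Z^d$, the pair $(d(1+\diam V),0)$ is admissible.
\end{lem}

For the lower bound, fix a compact interval $I\subset(-1,1)$ of positive length made of regular values of $a$. On $I$, the measure $\mu$ has a density bounded above and below. Take as many disjoint intervals $I_j\subset I$ of length $3/N$ as possible. Then $n\mu(I_j)\leq\tau:=CN^{d-1}$, and
$$\|\K_{V_N}(\ind_{I_j})\|^2=\iint\Big|\sum_{z\in V_N}e^{\ii z\cdot(\omega-\omega')}\Big|^2\ind_{I_j}(a(\omega))\ind_{I_j}(a(\omega'))\dd\omega\dd\omega' .$$
Suppose that $a(\omega)$ is in the open middle third of $I_j$ and that $|\omega-\omega'|_\infty\leq1/N$. Then $a(\omega')\in I_j$, and the squared sum is at least $cn^2$. The middle thirds have total $\mu$-measure at least $c$, so
$$\sum_j\|\K_{V_N}(\ind_{I_j})\|^2\geq cn^2N^{-d}=cN^d.$$
Lemma~\ref{l:lower} applies with $s\geq cN$ and gives $\Risk(V_N)\geq cN^{1-d}$.

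For (2), we show that the estimation error cannot concentrate at one site.

\begin{lem}\label{l:local}
Let $d\geq2$. There are $\alpha,C>0$, depending on $d,m,M$, such that for all $\Sigma,\Lambda\in\mathcal S_{V_N}$ and $i\in V_N$,
$$\big|(\Lambda-\Sigma)\Sigma^{-1}e_i\big|\leq CN^{-\alpha}\Big(1+\frac{\|\Lambda-\Sigma\|}{\sqrt N}\Big).$$
\end{lem}

Here $\varepsilon^2=d^2N$, so Lemmas~\ref{l:reuse}, \ref{l:local} and \ref{l:estim} give the moment bound. By Markov's inequality and a union bound, the maximal error exceeds $N^{-\alpha/2}$ with probability at most $CN^{db-\alpha p/2}$. This is summable for large $p$, and the Borel--Cantelli lemma ends the proof.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:reuse}]
Put $b=\sharp B$ and
$$\Delta_\Lambda(x)=x^T\Lambda x-(x^B)^T\Lambda x^B=(x-x^B)^T\Lambda(x+x^B).$$
By Jensen's inequality for $t\mapsto1/t$,
$$\rho(\Lambda\mid x^B)=\frac{\rho(\Lambda\mid x)e^{-\beta\Delta_\Lambda(x)}}{\sum_{\Lambda'}\rho(\Lambda'\mid x)e^{-\beta\Delta_{\Lambda'}(x)}}
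\leq\rho(\Lambda\mid x)\sum_{\Lambda'}\rho(\Lambda'\mid x)e^{\beta(\Delta_{\Lambda'}(x)-\Delta_\Lambda(x))}.$$
Given $X$, let $\hat\Sigma$ and $\hat\Sigma'$ be independent with law $\rho(\cdot\mid X)$. Put $D=W_B(\hat\Sigma)-W_B(\Sigma)$ and $Y=\Delta_{\hat\Sigma'}(X)-\Delta_{\hat\Sigma}(X)$. The last inequality and the convexity of $|\cdot|^p$ give
\begin{equation}\label{e:two}
\E_f|\hat X_B-\bar X_B|^p\leq\E_f\big[|DX|^pe^{\beta Y}\big].
\end{equation}

Let $\E'$ denote expectation conditionally on $(\hat\Sigma,\hat\Sigma')=(\Lambda,\Lambda')$. The matrix $D$ is then fixed, and $X$ has a density proportional to $e^{-U}$, where
$$U(x)=\frac12x^TQx-\beta x^T(\Lambda+\Lambda')x+2\log\sum_{\Lambda''\in\mathcal N}e^{\beta x^T\Lambda''x-\beta\|\Lambda''\|^2/2}.$$
The function $U$ is even. Its last term is convex, because each exponent is convex. Hence
$$\nabla^2U\succeq(M^{-1}-4\beta M)\Id\succeq(2M)^{-1}\Id .$$
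The Brascamp--Lieb inequality \cite[Theorem 4.1]{BL} states that, under such a Hessian bound, $\langle u,X\rangle$ has variance at most $2M|u|^2$. The same holds after adding a linear function to $U$. So $t\mapsto\log\E'e^{t\langle u,X\rangle}$ has second derivative at most $2M|u|^2$. Since $\E'X=0$, we obtain
\begin{equation}\label{e:subg}
\E'e^{\langle u,X\rangle}\leq e^{M|u|^2}\qquad(u\in\R^V).
\end{equation}
Applied to the rows of $D$, this gives $\E'|DX|^{2p}\leq C\|D\|^{2p}$.

Now let $L$ be a matrix with $b$ rows and $\|L\|_{op}\leq1$. Take $u=L^T\zeta/(2\sqrt M)$ in \eqref{e:subg} and integrate over a standard Gaussian vector $\zeta\in\R^b$. This yields
$$\E'e^{|LX|^2/(8M)}\leq2^{b/2}.$$
Since $\|\Lambda'-\Lambda\|_{op}\leq M$, we can write $Y=2M\langle P_BX,LX\rangle$ with such an $L$. Hence $2\beta Y\leq(|P_BX|^2+|LX|^2)/(16M)$, and the Cauchy--Schwarz inequality gives $\E'e^{2\beta Y}\leq2^{b/2}$. By Cauchy--Schwarz again, the right side of \eqref{e:two} is at most $C\,\E_f\|D\|^p$.

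Finally, $Q$, $\hat\Sigma^{-1}$ and their principal submatrices have their eigenvalues in $[1/M,1/m]$. So \eqref{e:krig} gives
$$\|D\|^2\leq C\sum_{i\in B}|(\hat\Sigma^{-1}-Q)e_i|^2 .$$
The identity $\hat\Sigma^{-1}-Q=-\hat\Sigma^{-1}(\hat\Sigma-\Sigma)Q$ ends the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:estim}]
The orthogonal projections of the elements of $\mathcal N$ on the approximating space are at mutual distances at least $3\varepsilon-2\delta\geq\varepsilon$. By comparison of volumes, at most $(1+2t)^k$ elements of $\mathcal N$ lie within distance $t\varepsilon$ of $\Sigma$.

By maximality, there is $\Lambda_0\in\mathcal N$ with $\|\Lambda_0-\Sigma\|\leq3\varepsilon$. Fix $\Lambda\in\mathcal N$, and put $H=\Lambda-\Lambda_0$ and $r=\|\Lambda-\Sigma\|$. Then
$$\log\frac{\rho(\Lambda\mid X)}{\rho(\Lambda_0\mid X)}=\beta\big(X^THX-\Tr(H\Sigma)\big)-\frac\beta2\big(r^2-\|\Lambda_0-\Sigma\|^2\big).$$
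The eigenvalues of $\beta\Sigma^{1/2}H\Sigma^{1/2}$ have modulus at most $\beta M^2\leq1/4$. For a standard Gaussian $\zeta$ and $|t|\leq1/4$, we have $\E e^{t(\zeta^2-1)}\leq e^{2t^2}$. Therefore
$$\log\E_fe^{\beta(X^THX-\Tr(H\Sigma))}\leq2\beta^2M^2\|H\|^2\leq\frac\beta8(r^2+9\varepsilon^2).$$
Since $\rho(\Lambda_0\mid X)\leq1$, it follows that $\PP_f(\hat\Sigma=\Lambda)\leq\exp(6\beta\varepsilon^2-\beta r^2/4)$. Using $k\leq\varepsilon^2$, we get for every integer $t\geq0$
$$\PP_f\big(t\varepsilon\leq\|\hat\Sigma-\Sigma\|<(t+1)\varepsilon\big)\leq\exp\Big(\varepsilon^2\big(\log(2t+3)+6\beta-\beta t^2/4\big)\Big).$$
As $\varepsilon\geq1$, this is at most $e^{-\beta t^2/8}$ for $t\geq t_0(\beta)$. Multiply by $(t+1)^p\varepsilon^p$ and sum over $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:waves}]
The map $h\mapsto\K_V(h)=\big(\int h(\lambda)\phi_\lambda(i,j)\dd\mu(\lambda)\big)_{i,j\in V}$ is a linear operator from $L^2(\mu)$ to the Euclidean space of matrices. The sum of the squares of its singular values is
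$$\sum_{i,j\in V}\psi(i,j)=n^2\Psi(V).$$
So the square of its $(k+1)$-th singular value is at most $n^2\Psi(V)/k$. Every $f\in\F$ has norm at most $M$ in $L^2(\mu)$. Hence $(k,\delta)$ is admissible with $\delta^2=M^2n^2\Psi(V)/k$. Since $\psi(i,i)=1$, we have $n\Psi(V)^{1/2}\geq1$. Apply Theorem~\ref{t:general} with $k=\lceil n\Psi(V)^{1/2}\rceil$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:rigid}]
We give $\Gamma$ the topology of pointwise convergence. It is second countable, vertex stabilizers are compact and open, and each $\pi_\lambda$ is strongly continuous. The group is generated by the compact set of automorphisms that move a given vertex by distance at most $1$.
\vskip .05in

\emph{Step 1: reduction to a discrete group.} Let $(Y_\lambda)$ be a nonzero invariant vector of $\mathcal H$. Using a countable dense subset of $\Gamma$, we see that $Y_\lambda$ commutes with all of $\pi_\lambda(\Gamma)$ for almost every $\lambda$. Where $Y_\lambda\neq0$, let $E_\lambda$ be the top eigenspace of the compact operator $Y_\lambda^*Y_\lambda$. These spaces form a measurable field of finite-dimensional invariant subspaces.

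Each $E_\lambda$ is spanned by the projections of finitely many vectors $\xi_\lambda(i)$. An automorphism that fixes these vertices $i$ acts trivially on $E_\lambda$. There are only countably many finite subsets of $G$. So there are a set $\Omega$ with $\mu(\Omega)>0$, an integer $k\geq1$ and a finite set $F\subset G$ such that, for $\lambda\in\Omega$, we have $\dim E_\lambda=k$ and the pointwise stabilizer of $F$ acts trivially on $E_\lambda$. Through \eqref{e:direct},
$$\mathcal E=\int_\Omega^\oplus E_\lambda\dd\mu(\lambda)$$
is a nonzero closed subspace of $l^2(G)$, invariant under $A$ and $\Gamma$.

Let $K$ be the kernel of the action of $\Gamma$ on $\mathcal E$. It is normal, and it is open because it contains the pointwise stabilizer of $F$. It fixes a nonzero square summable function, so it has a finite orbit and is compact. Thus $\bar\Gamma=\Gamma/K$ is discrete and finitely generated. It acts transitively, with finite stabilizers, on the set $G/K$ of $K$-orbits. These orbits all have the same finite size. So $\mathcal E$ is a subrepresentation of $l^2(G/K)$, and hence of the regular representation of $\bar\Gamma$.
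\vskip .05in

\emph{Step 2: the group $\bar\Gamma$ is virtually abelian.} By Step 1, the von Neumann algebra generated by $\bar\Gamma$ on $\mathcal E$ is isomorphic to a nonzero direct summand of the group von Neumann algebra of $\bar\Gamma$. It is contained in the algebra $L^\infty(\Omega)\otimes M_k(\mathbb C)$ of decomposable operators on $\mathcal E$. So it contains no copy of $M_{k+1}(\mathbb C)$, and it is not of type II.

We now use the following theorem of Kaniuth \cite{Kaniuth}, see also \cite{Smith}: \emph{if the von Neumann algebra of a discrete group is not of type II, then the subgroup of elements with a finite conjugacy class has finite index.} In $\bar\Gamma$, this subgroup is therefore finitely generated. Its center is the intersection of the centralizers of its generators, so the center also has finite index. Hence $\bar\Gamma$ has a subgroup $\Z^d$ of finite index. Here $d\geq1$, because $G$ is infinite. Being torsion free, this subgroup acts freely on $G/K$. It has a finite number $q$ of orbits.
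\vskip .05in

\emph{Step 3: we have $d=1$.} The Fourier transform identifies $l^2(G/K)$ with $L^2(\T^d;\mathbb C^q)$. The operator $A$ becomes multiplication by a Hermitian matrix $A(\omega)$ of trigonometric polynomials. Let $\lambda_1(\omega)\leq\dots\leq\lambda_q(\omega)$ be its eigenvalues. Take a nonzero $v=(v_\lambda)\in\mathcal E$. Let $\sigma$ be its joint spectral measure on $[-1,1]\times\T^d$, for $A$ and the action of $\Z^d$. We compute $\sigma$ in two ways.

By the direct integral, $\sigma(\mathrm d\lambda,\mathrm d\omega)=\mu(\mathrm d\lambda)\sigma_\lambda(\mathrm d\omega)$, where $\sigma_\lambda$ is the spectral measure of $v_\lambda$ for the action of $\Z^d$ on $E_\lambda$. It is carried by at most $k$ points. So $\sigma$ is carried by the measurable set
$$Z=\{(\lambda,\omega):\sigma_\lambda(\{\omega\})>0\},$$
whose section above each $\lambda$ is finite.

By the Fourier transform, $\sigma$ is absolutely continuous with respect to the sum over $l$ of the images of Haar measure under $\omega\mapsto(\lambda_l(\omega),\omega)$. Hence, for some $l$, the set
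$$\Theta=\{\omega:(\lambda_l(\omega),\omega)\in Z\}$$
has positive Haar measure. It meets every level set of $\lambda_l$ in a finite set.

The number of distinct eigenvalues of $A(\omega)$ is the rank of the matrix $(\Tr A(\omega)^{r+r'})_{0\leq r,r'<q}$. So it is maximal on an open set of full measure. On this set the multiplicities are locally constant, and $\lambda_l$ is real analytic. Consider one connected component. If $\lambda_l$ is constant there, the component meets $\Theta$ in a finite set. Otherwise $\nabla\lambda_l\neq0$ almost everywhere on it, and near each such point $\lambda_l$ is the first coordinate of a smooth chart. If $d\geq2$, Fubini's theorem shows that $\Theta$ is negligible in each chart. Then $\Theta$ has measure zero, a contradiction.

Thus $d=1$. A generator of this subgroup $\Z$ has finitely many orbits on $G/K$. Since $K$-orbits are finite, any lift of it to $\Gamma$ has finitely many orbits on $G$.
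\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:ergodic}]
Let $\mathcal X$ be the space of maps $\zeta:G\to\mathcal H$ such that $\zeta_{gi}=g\zeta_i$ for all $g$ and $i$. It is a Hilbert space for the norm $\|\zeta_i\|_{\mathcal H}$, which does not depend on $i$. The operator $(T\zeta)_i=\sum_jA_{ij}\zeta_j$ is a contraction of $\mathcal X$.

If $T\zeta=\zeta$, strict convexity of the norm shows that $\zeta_j=\zeta_i$ for all neighbors $i,j$. Then $\zeta$ is constant, its value is invariant, and so $\zeta=0$. A contraction and its adjoint have the same fixed vectors, so $\Id-T$ has dense range. Also
$$\Big\|\Big(\frac{\Id+T}2\Big)^t(\Id-T)\Big\|_{op}\leq2^{-t}\sum_r\Big|\binom tr-\binom t{r-1}\Big|\longrightarrow0 .$$
Hence the powers of $(\Id+T)/2$ tend strongly to $0$. Let $p_t$ be the transition kernel of the lazy walk at time $t$. We have shown that
$$u_t=\Big\|\sum_jp_t(i,j)\eta_j\Big\|_{\mathcal H},$$
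which does not depend on $i$, decreases to $0$.
\vskip .05in

\emph{F{\o}lner sequences.} The kernel $p_t$ is symmetric and stochastic. So $\sum_{i\in V}p_t(i,j)$ lies in $[0,1]$, and it equals $\ind_V(j)$ unless $j$ is within distance $t$ of $\partial V$. By \eqref{e:eta},
$$\Psi(V)^{1/2}\leq u_t+C_t\,\frac{\sharp\partial V}{\sharp V},$$
where $C_t$ is the volume of a ball of radius $t$. Let $N\to\infty$ and then $t\to\infty$.
\vskip .05in

\emph{Random walks.} Let $V_N=\{S_0,\dots,S_N\}$, $n=\sharp V_N$ and $\nu=\E n$. Then $\nu\to\infty$. Let $F_s$ be the event that $S_s$ is not visited before time $s$. Let $L_t$ be the event that $S_t$ is not visited in $(t,N]$. We have $\sum_s\PP(F_s)=\sum_t\PP(L_t)=\nu$.

For any two visited vertices, the first visit to one of them is no later than the last visit to the other. Therefore
$$n^2\Psi(V_N)\leq2\sum_{0\leq s\leq t\leq N}\ind_{F_s}\,\psi(S_s,S_t)\,\ind_{L_t}.$$
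By the Markov property and transitivity, the three factors are independent. Moreover $\E\psi(S_s,S_t)\leq u_{t-s}\leq1$ by \eqref{e:eta}. Separating the terms with $t-s<r$, we get
$$\E\big[n^2\Psi(V_N)\big]\leq2r\nu+2u_r\nu^2$$
for every $r$. So $n^2\Psi(V_N)/\nu^2\to0$ in probability.

It remains to show that $n/\nu$ is rarely small. The same computation with $\psi$ replaced by $1$ gives $\E n^2\leq2\nu^2$. By the Paley--Zygmund inequality, the range of a walk of any length is at least half its mean with probability at least $1/8$. For $N\geq k$, take $k$ consecutive pieces of the walk with $\lfloor N/k\rfloor$ steps each. The sizes of their ranges are independent, and have mean at least $\nu/(2k)$ by subadditivity. Hence $\PP(n<\nu/(4k))\leq(7/8)^k$. Since $k$ is arbitrary, $\Psi(V_N)\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lower}]
By scaling we may assume that $m+M=2$. Put $U_j=\tau^{-1/2}\K_V(\ind_{I_j})$. Then $U_j\succeq0$, $\sum_jU_j\preceq\tau^{-1/2}\Id$ and $\sum_j\|U_j\|^2=s$. We claim that
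\begin{equation}\label{e:three}
\sum_j\|\diag U_j\|^2\leq\frac s2,\qquad\Big\|\sum_jU_j^2\Big\|^2\leq s,\qquad\Big\|\sum_jU_j\otimes U_j\Big\|^2\leq s .
\end{equation}
The first sum equals $\tau^{-1}\sum_jn\mu(I_j)^2$, which is at most $1$. The second bound holds because $0\preceq\sum_jU_j^2\preceq\Id$ and this matrix has trace $s$. The third quantity is $\Tr(\mathsf G^2)$, where $\mathsf G_{jl}=\Tr(U_jU_l)$. The Gram matrix $\mathsf G$ has nonnegative entries, and its row sums are at most $n\mu(I_j)/\tau\leq1$. So $0\preceq\mathsf G\preceq\Id$, and $\Tr(\mathsf G^2)\leq\Tr\mathsf G=s$.

Let $\theta_1,\dots,\theta_J$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. For a constant $0<\kappa\leq\min(1/2,1-m)$ to be chosen, put
$$f_\theta=1+\kappa\tau^{-1/2}\sum_j\theta_j\ind_{I_j}\in\F,\qquad\Sigma=\Id+\kappa\sum_j\theta_jU_j .$$
Then $\|\Sigma-\Id\|_{op}\leq\kappa$. The vector $(\bar X_i)_{i\in V}$ equals $WX$, where $W=\Id-D^{-1}Q$ and $D=\diag Q$. Differentiating in $\theta_j$ gives
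$$\partial_jW=\kappa\big(D^{-1}QU_jQ-D^{-2}\diag(QU_jQ)\,Q\big).$$
The matrices $\Sigma$, $Q$ and $D^{-1}$ are within $C\kappa$ of $\Id$ in operator norm. Hence
$$\big\|(\partial_jW)\Sigma-\kappa(U_j-\diag U_j)\big\|\leq C\kappa^2\|U_j\|$$
with an absolute constant $C$. Let $\E$ denote the joint expectation over $\theta$ and $X$. By \eqref{e:three}, we can fix $\kappa$ so small that
\begin{equation}\label{e:signal}
\sum_j\E\langle(\partial_jW)X,U_jX\rangle=\sum_j\E\Tr\big(U_j(\partial_jW)\Sigma\big)\geq\frac{\kappa s}2-C\kappa^2s\geq\frac{\kappa s}4 .
\end{equation}

Consider predictors $\hat X=(\hat X_i)_{i\in V}$ with finite maximal risk. Let $\ell_j$ be the derivative in $\theta_j$ of the logarithm of the joint density of $(\theta,X)$. The vector $\hat X$ is a function of $X$ alone, and the prior density vanishes at $\pm1$. So integration by parts in $\theta_j$, for each fixed value of $X$, gives
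$$\E\big[\ell_j\langle\hat X-WX,U_jX\rangle\big]=\E\langle(\partial_jW)X,U_jX\rangle .$$
Summing over $j$ and using \eqref{e:signal}, we obtain
\begin{equation}\label{e:vt}
\Big(\frac{\kappa s}4\Big)^2\leq\E|\hat X-WX|^2\ \E\Big|\sum_j\ell_jU_jX\Big|^2 .
\end{equation}

To bound the last factor, write $X=\Sigma^{1/2}\zeta$, where $\zeta$ is standard Gaussian and independent of $\theta$. With $\tilde U_j=Q^{1/2}U_jQ^{1/2}$, we have
$$\ell_j=r_j+\frac\kappa2\big(\zeta^T\tilde U_j\zeta-\Tr\tilde U_j\big),\qquad r_j=-\pi\tan(\pi\theta_j/2).$$
The $r_j$ are independent and centered, with variance $\pi^2$. Thus
$$\E\Big|\sum_jr_jU_jX\Big|^2\leq2\,\E\Big\|\sum_jr_jU_j\Big\|^2=2\pi^2s .$$
For fixed $\theta$, Wick's formula splits the vector $\sum_j(\zeta^T\tilde U_j\zeta-\Tr\tilde U_j)U_j\Sigma^{1/2}\zeta$ into two orthogonal parts. The part in the first Gaussian chaos is $2\sum_jU_j^2Q^{1/2}\zeta$. The part in the third chaos has second moment at most
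$$6\Big\|\sum_j\tilde U_j\otimes U_j\Sigma^{1/2}\Big\|^2\leq C\Big\|\sum_jU_j\otimes U_j\Big\|^2 .$$
By \eqref{e:three}, both parts have second moment at most $Cs$. So the last factor in \eqref{e:vt} is at most $Cs$, which also justifies the use of Fubini's theorem above. We conclude that $\E|\hat X-WX|^2\geq cs$. The maximal risk is at least the average risk under the prior, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:strip}]
Take an automorphism with $q<\infty$ orbits. If one orbit were finite, all would be, since $G$ is connected and locally finite. So all orbits are infinite, and we can label the vertices by $(z,b)\in\Z\times\{1,\dots,q\}$, the automorphism being the shift in $z$. The coordinate $z$ changes by a bounded amount along an edge.

After Fourier transform, $A$ is a Hermitian matrix $A(\omega)$ of trigonometric polynomials in one real variable. By Rellich's theorem \cite[Chapter II, \S6]{Kato}, it has eigenvalues $\lambda_l(\omega)$ and orthonormal eigenvectors $v_l(\omega)$ that are analytic on $\R$. Thus
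\begin{equation}\label{e:floquet}
h(A)_{(z,b),(z',b')}=\sum_{l=1}^q\int_0^{2\pi}h(\lambda_l(\omega))\,v_l(\omega)_b\overline{v_l(\omega)_{b'}}\,e^{\ii(z-z')\omega}\,\frac{\mathrm d\omega}{2\pi}.
\end{equation}
Some $\lambda_l$ is not constant. Otherwise $P(A)=0$ for a monic polynomial $P$, whereas $P(A)_{ij}>0$ when the distance from $i$ to $j$ equals the degree of $P$.

Choose a compact interval $I$ of positive length in the image of $[0,2\pi]$ under a nonconstant $\lambda_l$. We require that it avoid the finitely many critical values and endpoint values of all the $\lambda_l$ on $[0,2\pi]$. The preimages of $I$ then consist of a finite number $r\geq1$ of intervals in total, each mapped diffeomorphically onto $I$. A change of variables in \eqref{e:floquet} gives
$$\K_V(h)=\int_Ih(\lambda)\Phi_\lambda\dd\lambda$$
for $h$ supported in $I$, where $\Phi_\lambda$ is positive semidefinite, of rank at most $r$, and smooth in $\lambda$.

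Every diagonal entry of $\Phi_\lambda$ equals the density of $\mu$, which is continuous on $I$. This density is positive, as one sees by summing the diagonal terms of \eqref{e:floquet} over $b$. Hence
$$\|\Phi_\lambda\|\geq r^{-1/2}\Tr\Phi_\lambda\geq c_1n .$$
Since $V$ is connected, $|z-z'|\leq Cn$ for any two of its vertices. So the entries of $\partial_\lambda\Phi_\lambda$ are $O(n)$, and $\|\partial_\lambda\Phi_\lambda\|\leq C_1n^2$.

Put $\gamma=c_1/(2C_1)$. For large $n$, the interval $I$ contains at least $cn$ disjoint intervals $I_j$ of length $\gamma/n$. On each of them $\Phi_\lambda$ varies by at most $c_1n/2$, so that $\|\K_V(\ind_{I_j})\|\geq\gamma c_1/2$. Finally $n\mu(I_j)$ is bounded, because the density of $\mu$ is bounded on $I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:dim}]
The entries of $\K_V(h)$ are values of
$$\gamma(z)=\int_{\T^d}h(a(\omega))e^{\ii z\cdot\omega}\dd\omega$$
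at points with $|z|_1\leq r:=\diam V$. The function $\gamma$ is invariant under permutations and sign changes of the coordinates. This settles the case $d=1$.

Let $d\geq2$, and let $\mathbf e_1,\mathbf e_2$ be the first two basis vectors of $\Z^d$. We have
\begin{equation}\label{e:rec}
z_1\big(\gamma(z+\mathbf e_2)-\gamma(z-\mathbf e_2)\big)=z_2\big(\gamma(z+\mathbf e_1)-\gamma(z-\mathbf e_1)\big).
\end{equation}
Indeed, if $h$ is a polynomial, integration by parts shows that both sides equal
$$\frac2d\int_{\T^d} h'(a(\omega))\sin\omega_1\sin\omega_2\,e^{\ii z\cdot\omega}\dd\omega .$$
Both sides of \eqref{e:rec} are integrals of $h$ against finite signed measures on $[-1,1]$. These measures have the same moments, so the identity holds for every bounded Borel $h$.

Let $y_1\geq y_2\geq\dots\geq y_d\geq0$ with $y_2\geq2$. Taking $z=y-\mathbf e_2$ in \eqref{e:rec} expresses $\gamma(y)$ as a combination of
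$$\gamma(y-2\mathbf e_2),\qquad\gamma(y-\mathbf e_2-\mathbf e_1),\qquad\gamma(y-\mathbf e_2+\mathbf e_1),$$
with coefficients that do not depend on $h$. The first two points have a smaller $l^1$ norm than $y$. The third has the same $l^1$ norm and a larger $l^\infty$ norm. So we can reorder coordinates and repeat, and the process terminates. Every $\gamma(z)$ with $|z|_1\leq r$ is thus a fixed linear combination of the values at the points $(y_1,1,\dots,1,0,\dots,0)$ with $0\leq y_1\leq r$. There are at most $d(r+1)$ such points.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:local}]
We may assume that $N\geq16$. Write $V=V_N$, $\Sigma=\K_V(f)$ and $\Lambda-\Sigma=\K_V(h)$, with $f\in\F$ and $|h|\leq M$. Define $\gamma$ as in the previous proof, and put
$$u(\omega)=\sum_{|z|_\infty<N}\gamma(z)e^{\ii z\cdot\omega}.$$
We write $\|\cdot\|_p$ for the norm of $L^p(\T^d)$. By the theorem of M.~Riesz, applied in each variable, restricting a Fourier series to a cube is a bounded operation on $L^p$ for $1<p<\infty$, uniformly in the cube.
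\vskip .05in

\emph{Step 1: reduction to $\|u\|_2$.} We have $\|u\|_8\leq C$. By H\"older's inequality,
$$\|u\|_4\leq\|u\|_2^{1/3}\|u\|_8^{2/3}\leq C\|u\|_2^{1/3}.$$
If $v\in\R^V$ has Fourier series $\hat v$, then $|\K_V(h)v|\leq\|u\hat v\|_2\leq\|u\|_4\|\hat v\|_4$. Now expand
$$\Sigma^{-1}e_i=\frac1M\sum_{t\geq0}v_t,\qquad v_t=\K_V(1-f/M)^te_i .$$
We have $|v_t|\leq(1-m/M)^t$, and $\|\hat v_t\|_4\leq C_d^{\,t}$ by the theorem of Riesz. Hence
$$|\K_V(h)v_t|\leq C\min\Big((1-m/M)^t,\ C_d^{\,t}\|u\|_2^{1/3}\Big).$$
Choose $\kappa\in(0,1)$ with $(1-m/M)^{1-\kappa}C_d^{\,\kappa}<1$. Using $\min(x,y)\leq x^{1-\kappa}y^\kappa$ and summing over $t$, we get
\begin{equation}\label{e:step1}
\big|\K_V(h)\Sigma^{-1}e_i\big|\leq C\|u\|_2^{\kappa/3}.
\end{equation}
\vskip .05in

\emph{Step 2: thin slabs carry little covariance.} Let $1\leq\ell\leq N/2$, and let $S$ be the set of integers in $(N-\ell,N)$. We show that
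\begin{equation}\label{e:slab}
\sum_{z\in\Z^d:\ z_1\in S}\gamma(z)^2\leq C(\ell/N)^{2/15}.
\end{equation}
Put $H(y)=h(y/d)$ for $|y|\leq d$ and $H(y)=0$ otherwise. For $y\in\R$, define
$$c_r(y)=\frac1{2\pi}\int_0^{2\pi}H(y+\cos\omega_1)e^{\ii r\omega_1}\dd\omega_1,\qquad F(y)=\sum_{r\in S}|c_r(y)|^2 .$$
By Parseval's identity, $F\leq M^2$, and the left side of \eqref{e:slab} is the mean of $F(\cos\omega_2+\dots+\cos\omega_d)$ over $\T^{d-1}$. The law of a single cosine has a density in $L^{3/2}(\R)$. Since $d\geq2$, so does the law of this sum. By H\"older's inequality, the mean is at most $C(\int_\R F)^{1/3}$.

The Fourier transform of $c_r$ at $t\in\R$ has modulus $|\hat H(t)J_r(t)|$, where $J_r$ is the Bessel function. So Plancherel's identity gives
$$\int_\R F\leq2dM^2\,\sup_{t}\sum_{r\in S}J_r(t)^2 .$$
By Neumann's addition formula, $(J_r(t)^2)_{r\in\Z}$ is a probability distribution with characteristic function $x\mapsto J_0(2t\sin(x/2))$. Its second moment is $t^2/2$, so it gives $S$ a mass at most $2t^2/N^2$.

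Esseen's inequality \cite[Chapter 1]{Petrov} bounds the mass of any interval of length $\ell$ by $C\ell$ times the integral of the modulus of the characteristic function over $[-1/\ell,1/\ell]$. Since $|J_0(x)|\leq|x|^{-1/2}$, the mass of $S$ is also at most $C(\ell/|t|)^{1/2}$. The geometric mean of these two bounds, with weights $1/5$ and $4/5$, is $C(\ell/N)^{2/5}$. This proves \eqref{e:slab}.
\vskip .05in

\emph{Step 3: conclusion.} We have
$$\|\K_V(h)\|^2=\sum_{|z|_\infty<N}\gamma(z)^2\prod_{l=1}^d(N-|z_l|).$$
The product is at least $\ell^d$ when $|z|_\infty\leq N-\ell$. The other points lie in $2d$ slabs, to which \eqref{e:slab} applies by symmetry. Taking $\ell=N^{3/4}$, we obtain
$$\|u\|_2^2\leq N^{-3d/4}\|\K_V(h)\|^2+CN^{-1/30}\leq CN^{-1/30}\Big(1+\frac{\|\K_V(h)\|^2}N\Big).$$
Together with \eqref{e:step1}, this proves the lemma with $\alpha=\kappa/180$.
\end{proof}

\end{document}
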